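# Optimal Data Reliability Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

How much more accurate must one dataset be than another before a score with no access to the ground truth can be trusted to prefer it? Chen, Feng, Kattuman, and Yu proved that their Gram determinant score preserves the Hamming ordering up to a factor $1/(4L)$, for $d$ labels of imbalance $L$ and error rates at most $1/(64L^2d^2)$. We remove the restriction on the error rate. For every error bound $\delta$, the score achieves an explicit factor that is at least $1/(L(1+d\delta))$. For $d\ge5$, no function of the joint distribution of reports and observations improves on this factor by more than the ratio $d/(d-4)$. We also find the exact optimum as $\delta\to0$, for every $d$ and every distance on labels, and attain it with a normalized determinant. Finally, an estimator retains the Gram determinant's guarantee on $N$ data points up to a factor $1-\sqrt{2Ld/N}$, uniformly over linearly independent experiments.

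## 1 Introduction

An auditor may hold two versions of the same records and be unable to verify either. Suppose she also has measurements that depend on the true records through an unknown statistical experiment. Chen, Feng, Kattuman, and Yu [2026] showed that such measurements can be used to rank the two versions.

Their main theorem (Theorem 4.2 there) states that the Gram determinant score preserves the exact match ordering, the Blackwell ordering, and an approximate distance ordering. The last of these is the quantitative one. A report wins if its distance from the truth is less than $\frac1{4L\Delta}$ times that of its rival, provided both have error rate at most $\frac1{64L^2d^2}$. Here $d$ is the number of labels, $L$ bounds the ratio of true label frequencies, and $\Delta$ is the aspect ratio of the distance.

With ten equally frequent labels, this tolerates one error in 6400 records. The accompanying impossibility result excludes only the factor $1$, and its example has large error rates. It was therefore open what can be guaranteed at realistic error rates, and whether another score does better. We answer both questions.

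- We show that every score that favors the truth must agree with the determinant on a certain family of comparisons. This gives upper bounds on the factor of an arbitrary score, with no regularity assumption. (Section 3)
- For every error bound $\delta$, we show that the Gram determinant achieves an explicit factor $\alpha_0\ge\frac1{(1+d\delta)L\Delta}$. For Hamming distance, and in the worst case over distances, this is optimal within a factor $3$ for all $d\ge4$. The ratio tends to $1$ as $d\to\infty$ or $d\delta\to0$. (Section 4.1)
- For every $d$ and every distance, we show that a normalized determinant attains the optimal factor as $\delta\to0$. With two or three imbalanced labels, it strictly beats the Gram determinant for Hamming distance. (Section 4.2)
- We give a finite-sample guarantee whose sample size does not depend on the experiment. For distance orderings, the earlier guarantee was asymptotic. (Section 4.3)

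The upper bounds have a geometric explanation. Suppose a score always falls under some linear map that enlarges volume. Small misreports let us rotate the joint distribution while lowering the score further. By alternating the two operations, we expand in every direction, and adding noise then returns us to the starting point. The score has fallen all the way around a cycle, which is impossible.

### 1.1 Related Work

The model, the Gram determinant score, and the stratified-matching estimator are due to Chen et al. [2026]. To our knowledge, theirs is the best previous guarantee for distance orderings. Their score builds on the determinant mutual information of Kong [2024]. Multiplicativity of the determinant was used there, and by Xu et al. [2019], to cancel an unknown noise channel.

Several results single out the determinant. Chen et al. [2026, Proposition 4.3] characterize it among continuous, homogeneous scores whose entire ranking is independent of the experiment. Aznag et al. [2026] prove uniqueness among binary mutual informations that can be estimated from four or five samples. Kong [2026] shows that polynomial dependence measures obeying the data processing inequality lie in the square of the ideal of maximal minors. A score that preserves an approximate ordering need not meet any of these hypotheses, so these results do not bound its factor.

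Determinant bounds for diagonally dominant matrices are classical [Ostrowski 1952; Engel and Schneider 1973]. We need a sharp bound in terms of the trace and prove it directly. The normalized determinant is a known statistic. It is a product of principal inertia components [Calmon et al. 2017], and it has been proposed as a multiclass Matthews coefficient [Itai and Katz 2022]. What we add is its optimality as a reliability score. Our analysis of the estimator uses the variance decomposition of Hoeffding [1948].

## 2 Model

We recall the model of Chen et al. [2026] and fix notation.

### 2.1 Basic Setup

The true data $\boldsymbol x$ and the reported data $\hat{\boldsymbol x}$ lie in $[d]^N$, where $d\ge2$. The observation space $\mathcal Y$ is finite, with $|\mathcal Y|\ge d$. An *experiment* is a column-stochastic $|\mathcal Y|\times d$ matrix $P$. The observations $y_n$ are independent, and $y_n$ is drawn from column $x_n$ of $P$. Let $\mathcal P_{\rm indep}$ be the set of experiments of rank $d$.

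The *misreport matrix* has entries
$$Q_{ij}=\tfrac1N\,\big|\{n:x_n=i,\ \hat x_n=j\}\big|.$$
Its row sums $q$ and column sums $r$ are the true and reported label frequencies. We write $Q=D_qM$, where $D_q=\operatorname{diag}(q)$ and $M$ is row-stochastic. The error rate is $h(Q)=1-\operatorname{Tr}Q$. Any two nonnegative rational matrices with total mass one and equal row sums are misreport matrices of two reports on the same true data, with $N$ as large as desired.

For $L\ge1$, the vector $q$ is *$L$-balanced* if $q_i\le Lq_j$ for all $i,j$. This implies $q_i\ge1/(Ld)$. The class $\mathcal Q_{L,\delta}$ consists of the misreport matrices such that

- $q$ is $L$-balanced,
- $Q$ is row diagonally dominant, that is, $M_{ii}\ge\frac12$ for all $i$, and
- $h(Q)\le\delta$.

Diagonal dominance forces $h(Q)\le\frac12$. We therefore take $0<\delta\le\frac12$, and $\mathcal Q_L=\mathcal Q_{L,1/2}$ has no further restriction on errors.

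### 2.2 Reliability Orderings and Scores

A *distance* is a symmetric function $\operatorname{dist}$ on $[d]^2$ that is zero on the diagonal and positive elsewhere. Its aspect ratio $\Delta$ is its largest value divided by its smallest positive value. Hamming distance has $\Delta=1$. Put $\operatorname{dist}(Q)=\sum_{i,j}Q_{ij}\operatorname{dist}(i,j)$.

Consider two reports on the same true data, with misreport matrices $Q$ and $Q'$.

1. **Exact match ordering:** $Q\succ Q'$ if $Q=D_q\ne Q'$.
2. **$\alpha$-dist ordering**, for $\alpha\in(0,1]$: $Q\succ Q'$ if $\operatorname{dist}(Q)<\alpha\operatorname{dist}(Q')$.

A larger $\alpha$ orders more pairs, and every $\alpha$-dist ordering contains the exact match ordering.

In the *partial-knowledge setting*, a score is any real function $S$ of the joint distribution $PQ$. It *preserves* an ordering on $\mathcal Q$ if $S(PQ)>S(PQ')$ for all $P\in\mathcal P_{\rm indep}$ and all $Q\succ Q'$ in $\mathcal Q$. In the *detail-free setting*, a score is a function of $(\hat{\boldsymbol x},\boldsymbol y)$, and the inequality is required in expectation over $\boldsymbol y$. The main theorem and the impossibility results of Chen et al. are stated in the partial-knowledge setting. We use that setting everywhere except in Section 4.3.

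## 3 Impossibility Results for Approximate Orderings

We first show that the determinant constrains every score, including discontinuous ones.

**Proposition 3.1.** *Let $S$ preserve the exact match ordering on $\mathcal Q_{L,\delta}$. Let $Q,Q'$ be invertible misreport matrices whose row sums and column sums all equal the same $L$-balanced vector $q$. If $S(PQ)>S(PQ')$ for every $P\in\mathcal P_{\rm indep}$, then $|\det Q|\ge|\det Q'|$.*

The impossibility proof of Chen et al. for Hamming distance exhibits two instances that demand opposite rankings. We build a long cycle of comparisons instead, and this works however small $\delta$ is.

Two quantities describe the resulting bounds. For the first, write $t\ge0$ as $t=\frac32k+s$, with $k$ an integer and $0\le s<\frac32$. Define
$$g(t)=4^{-k}\max\Big\{e^{-s},\ 1-s+\frac{s^2}3\Big\},\qquad \varphi(t)=\frac{1-g(t)}t\quad(t>0),\qquad \alpha_0=\frac{\varphi(d\delta)}{L\Delta}.\tag{1}$$
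By Lemma A.1, $\varphi$ is nonincreasing and $\frac1{1+t}\le\varphi(t)\le\min\{1,\frac1t\}$.

For the second, define for $i\ne j$
$$\rho_{ij}(q)=\frac{1/q_i+1/q_j}{\operatorname{dist}(i,j)},\qquad \kappa(q)=\frac{\min_{i\neq j}\rho_{ij}(q)}{\max_{i\ne j}\rho_{ij}(q)},\qquad \kappa_L=\min_{q\ L\text{-balanced}}\kappa(q).\tag{2}$$

**Theorem 3.2.** *Suppose some score preserves the $\alpha$-dist ordering on $\mathcal Q_{L,\delta}$.*

1. *For every $d\ge2$ and every distance, $\alpha\le\kappa_L$.*
2. *Let $d\ge4$, and let $\operatorname{dist}$ be the metric with $\operatorname{dist}(1,2)=1$ and every other pair at distance $\Delta\ge1$. Then $\alpha\le\frac1{L\Delta}$. If $d\ge5$, then also*
$$\alpha\le\frac d{d-4}\,\alpha_0 .$$

Taking $\Delta=1$ in the second part gives Hamming distance. Both results are proved in Appendix B.

## 4 Optimal Determinant Reliability Scores

The *Gram determinant score* of Chen et al. is $\Gamma(J)=\det(J^\top J)$. It satisfies
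$$\Gamma(PQ)=\det(P^\top P)\,\Big(\prod_iq_i\Big)^2\det(M)^2.\tag{3}$$
For $P\in\mathcal P_{\rm indep}$, it therefore ranks reports on the same true data by $\det(M)^2$.

### 4.1 Preserving Distance Orderings at Every Error Rate

**Theorem 4.1 (Main theorem).** *For all $d\ge2$, $L\ge1$, $0<\delta\le\frac12$, and every distance with aspect ratio $\Delta$, the Gram determinant score preserves the $\alpha_0$-dist ordering on $\mathcal Q_{L,\delta}$, where*
$$\alpha_0=\frac{1-g(d\delta)}{d\delta\,L\Delta}\ \ge\ \frac1{(1+d\delta)L\Delta}.$$

The table compares this with the earlier theorem.

| Error bound $\delta$ | Chen et al. [2026] | Theorem 4.1 |
|---|---|---|
| $1/(64L^2d^2)$ | $0.25/(L\Delta)$ | at least $0.99/(L\Delta)$ |
| $\min\{3/d,\,1/2\}$ | no guarantee | at least $0.25/(L\Delta)$ |
| $1/2$ (all of $\mathcal Q_L$) | no guarantee | at least $2/((d+2)L\Delta)$ |

Let $\alpha^*$ be the supremum of the factors that any score achieves for the metric in Theorem 3.2(2), for example Hamming distance. Theorems 3.2 and 4.1 give
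$$1\le\frac{\alpha^*}{\alpha_0}\le\min\Big\{\frac1{\varphi(d\delta)},\ \frac d{d-4}\Big\}\qquad(d\ge4),\tag{4}$$
where the second term is omitted for $d=4$. The right side tends to $1$ as $d\delta\to0$. It also tends to $1$ as $d\to\infty$, uniformly in $L$, $\Delta$, and $\delta$. It never exceeds $3$: for $d\ge6$ use the second term, and for $d\le5$ use $\varphi(d\delta)\ge\varphi(5/2)>1/3$.

The key step is the inequality $1-t\le\det M\le g(t)$, where $t=d-\operatorname{Tr}M$. The shape of $g$ reflects the errors to which the determinant is least sensitive. These are either spread thinly over many labels or concentrated on cycles of three labels. The proof is in Appendices A and C.1.

### 4.2 Gram Determinant Score with Normalization

To first order, the Gram determinant charges $1/q_i$ for reporting label $i$ as $j$. Dividing by the reported frequencies makes the charge symmetric in $i$ and $j$.

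**Definition 4.2.** The *normalized Gram determinant score* is $\Gamma_{\rm norm}(J)=\Gamma(J)/\prod_jr_j$, where $r$ is the vector of column sums of $J$. It is $0$ if some $r_j=0$.

**Theorem 4.3.** *Let $d\ge2$.*

1. *If $P\in\mathcal P_{\rm indep}$, $Q$ is invertible, and $W$ is row-stochastic but not a permutation matrix, then $\Gamma_{\rm norm}(PQW)<\Gamma_{\rm norm}(PQ)$.*
2. *If $Ld\delta<1$, then for every distance, $\Gamma_{\rm norm}$ preserves the $(1-Ld\delta)^2\kappa_L$-dist ordering on $\mathcal Q_{L,\delta}$.*

The first part gives the exact match and Blackwell guarantees: every garbling other than a relabeling lowers the score. By the second part and Theorem 3.2(1), the optimal factor converges to exactly $\kappa_L$ as $\delta\to0$. A single score attains this limit for all $L$ and all distances.

For Hamming distance,
$$\kappa_L=\begin{cases}1&d=2,\\ 2/(L+1)&d=3,\\ 1/L&d\ge4,\end{cases}\tag{5}$$
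whereas $\Gamma$ never achieves a factor above $1/L$. Normalization is thus a strict improvement when $d\le3$, $L>1$, and $\delta$ is small. These claims are proved in Appendix C.2.

### 4.3 A Finite-Sample Estimator

**Definition 4.4.** Call $(a,b)\in[N]^d\times[N]^d$ *admissible* if $a_j\ne b_j$ and $\hat x_{a_j}=\hat x_{b_j}=j$ for every $j$. Set
$$\hat S(\hat{\boldsymbol x},\boldsymbol y)=N^{-2d}\sum_{(a,b)\text{ admissible}}\det\big(\mathbf 1[y_{a_i}=y_{b_j}]\big)_{i,j\in[d]}.$$

This is the stratified-matching estimator of Chen et al., averaged over its internal randomness, with each weight $r_j^2$ changed to $r_j(r_j-1/N)$. One uniformly random admissible pair, weighted by the number of such pairs, gives the same expectation and takes polynomial time to evaluate.

**Theorem 4.5.** *In the setting of Theorem 4.1, for every $N>2Ld$, the detail-free score $\hat S$ preserves the $\big(1-\sqrt{2Ld/N}\big)\alpha_0$-dist ordering on $\mathcal Q_{L,\delta}$.*

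The earlier finite-sample result covers only the exact match ordering, for $N\ge2Ld$. The key step here is that sampling without replacement changes the deficit $1-\det(M)^2$ by a small *relative* amount. The proof is in Appendix C.3.

## 5 Discussion

**Kernels.** Theorems 4.1, 4.3, and 4.5 use the experiment only through the positive constant $\det(P^\top P)$. They hold with the same proofs when $\mathbf 1[y=y']$ is replaced by a bounded kernel whose Gram matrix of labels is positive definite.

**Singular-value scores.** Chen et al. conjecture that other functions of singular values can serve as reliability scores, and they test the top-$(d-1)$ volume empirically. The square of that score is $\det(P^\top D_{Pq}^{-1}P)\det(Q)^2/\prod_jr_j$, after deleting observations of probability zero. It ranks reports exactly as $\Gamma_{\rm norm}$ does, so Theorem 4.3 proves the conjecture for this score.

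**Limitations.** Our upper bounds concern functions of $PQ$ that must work for every experiment in $\mathcal P_{\rm indep}$. We do not claim them for arbitrary detail-free scores or for smaller classes of experiments. Theorem 4.5 compares expectations, and concentration still depends on the quality of the experiment.

## 6 Conclusion

The Gram determinant preserves an approximate distance ordering on all balanced, diagonally dominant reports. For $d\ge4$, its worst-case factor is of order $1/((1+d\delta)L\Delta)$, and this order is optimal among all partial-knowledge scores. The leading constant is also optimal when labels are many or errors are rare. The exact optimum for fixed $d$ and fixed $\delta>0$ remains open.

# Appendix

## A Preliminary: Determinants and Traces

For $s\in[0,\frac32]$, let $f(s)=s+\ln(1-s+s^2/3)$ and $\psi(s)=\max\{0,f(s)\}$. We have $f(0)=0$ and
$$f'(s)=\frac{s(s-1)}{s^2-3s+3}.$$
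So $f<0$ on $(0,1]$, and $f$ is increasing and convex on $[1,\frac32]$. Hence $\psi$ is convex and nondecreasing, with $\psi(0)=0$ and $\psi(\frac32)=\frac32-\ln4$.

For $t=\frac32k+s$ as in (1), put $\Psi(t)=k\psi(\frac32)+\psi(s)$. Then $\Psi$ is continuous, piecewise smooth, and nondecreasing, and
$$g(t)=e^{\Psi(t)-t}.\tag{6}$$

**Lemma A.1.** *The functions $g$ and $\varphi$ are continuous and nonincreasing, and $e^{-t}\le g(t)\le\frac1{1+t}$. Consequently $\frac1{1+t}\le\varphi(t)\le\min\{1,\frac1t\}$.*

*Proof.* Continuity and $g(t)\ge e^{-t}$ follow from (6). Both terms in the maximum in (1) decrease on $[0,\frac32]$, so $g$ is nonincreasing.

Both terms are also at most $1/(1+s)$, because $e^s\ge1+s$ and $(1+s)(1-s+s^2/3)=1-s^2(2-s)/3$. Since $4^k(1+s)\ge(1+3k)(1+s)\ge1+t$, we get $g(t)\le1/(1+t)$.

Finally, (6) gives $-g'\le g$ wherever $g$ is differentiable. At such points,
$$t^2\varphi'(t)=-tg'(t)-1+g(t)\le(1+t)g(t)-1\le0.\qquad\square$$

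**Lemma A.2.** *Let $M$ be a row-stochastic $d\times d$ matrix with all $M_{ii}\ge\frac12$, and let $t=d-\operatorname{Tr}M$. Then*
$$\max\{0,1-t\}\le\det M\le g(t).$$

*Proof.* Put $e_i=1-M_{ii}\in[0,\frac12]$. The determinant is linear in each row. Thus $\det M$ is a convex combination of determinants of matrices with the same diagonal, in which row $i$ puts all of its remaining mass $e_i$ in one column $\pi(i)\ne i$. It suffices to treat such a matrix.

A permutation can contribute to its determinant only if it agrees with $\pi$ on a union of cycles of $\pi$ and fixes every other point. Partition $[d]$ into *blocks*: the cycles of $\pi$, and a singleton for each remaining point. Then $\det M=\prod_Zv_Z$ over the blocks, where $v_{\{i\}}=1-e_i$ and, for a cycle $Z$,
$$v_Z=\prod_{i\in Z}(1-e_i)-(-1)^{|Z|}\prod_{i\in Z}e_i .$$
Every $v_Z$ is nonnegative because $e_i\le\frac12$. Write $t_Z=\sum_{i\in Z}e_i$.

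*Lower bound.* For a cycle $Z$, let $X$ be a sum of independent Bernoulli variables with means $e_i$, $i\in Z$. Since $|Z|\ge2$, we have $\mathbf 1[X=0]-\mathbf 1[X=|Z|]\ge1-X$. Taking expectations gives $v_Z\ge1-t_Z$, which also holds for singletons. Therefore
$$\det M\ge\prod_Z\max\{0,1-t_Z\}\ge\max\{0,1-t\}.$$

*Upper bound.* Singletons and even cycles satisfy $v_Z\le\prod_{i\in Z}(1-e_i)\le e^{-t_Z}$.

For $0\le z\le\frac12$, we have $e^{-z}\ge1-z+\frac{z^2}2-\frac{z^3}6\ge1-z+\frac5{12}z^2$ and $(1-z)^4\ge z^3/2$. Hence
$$e^{-5z}\ge(1-z)^5+\tfrac{25}{12}(1-z)^4z^2\ge(1-z)^5+z^5 .$$
For an odd cycle of length $\ell\ge5$, Hölder's inequality and the monotonicity of $\ell_p$ norms now give
$$v_Z\le\prod_{i\in Z}\big((1-e_i)^\ell+e_i^\ell\big)^{1/\ell}\le\prod_{i\in Z}\big((1-e_i)^5+e_i^5\big)^{1/5}\le e^{-t_Z}.$$

For a cycle $Z=\{i,j,l\}$,
$$v_Z=1-t_Z+e_ie_j+e_je_l+e_le_i\le1-t_Z+t_Z^2/3\le e^{\psi(t_Z)-t_Z}.$$

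Thus $\det M\le\exp\big(-t+\sum_{|Z|=3}\psi(t_Z)\big)$. If two arguments in this sum lie in $(0,\frac32)$, move them apart, keeping their total fixed, until one reaches an endpoint. By convexity, the sum does not decrease. Repeating this gives
$$\sum_{|Z|=3}\psi(t_Z)\le\Psi\Big(\sum_{|Z|=3}t_Z\Big)\le\Psi(t),$$
and (6) completes the proof. $\square$

## B Proofs and Details in Section 3

### B.1 Proof of Proposition 3.1

**Coordinates.** Let $p=d-1$. Let $F$ be a rational $d\times p$ matrix whose columns form a basis of $\{v:q^\top v=0\}$. The matrix $[\mathbf 1\ F]$ is invertible. Its inverse has first row $q^\top$, and we call the block of remaining rows $E$. For a $p\times p$ matrix $A$, put
$$M(A)=\mathbf 1q^\top+FAE=[\mathbf 1\ F]\begin{pmatrix}1&0\\0&A\end{pmatrix}[\mathbf 1\ F]^{-1}.$$
Then $M(AB)=M(A)M(B)$ and $\det M(A)=\det A$. The matrices $D_qM(A)$ are exactly those whose row sums and column sums equal $q$. Such a matrix is rational if and only if $A$ is.

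Fix $P_0\in\mathcal P_{\rm indep}$. If $Z$ is an invertible real matrix of small enough norm, then $M(Z)$ has positive entries. In that case $D_qM(Z)D_q^{-1}$ is invertible and column-stochastic, so
$$P_Z=P_0D_qM(Z)D_q^{-1}\in\mathcal P_{\rm indep}.$$
With $J(Z)=P_0D_qM(Z)$, we have $P_ZD_qM(A)=J(ZA)$.

**Descents.** Call an invertible rational matrix $A$ a *descent* if $S(J(Z))>S(J(ZA))$ for all invertible real $Z$ of sufficiently small norm. The following facts are immediate.

- (a) A product of descents is a descent.
- (b) The identity is not a descent.
- (c) If $D_qM(B)$ and $D_qM(B')$ are invertible misreport matrices and $S(PD_qM(B))>S(PD_qM(B'))$ for all $P\in\mathcal P_{\rm indep}$, then $B^{-1}B'$ is a descent. To see this, take $P=P_{ZB^{-1}}$.

By (c), there is a descent with determinant $\det Q'/\det Q$. It suffices to prove that every descent $A$ has $|\det A|\le1$.

**Step 1: scalar contractions are descents.** We have $M(\lambda I)=\lambda I+(1-\lambda)\mathbf 1q^\top$. Choose a rational $\lambda_0\in(1-\delta,1)$. For $\lambda\in[\lambda_0,1)$, the matrix $M(\lambda I)$ has positive entries, and its diagonal entries exceed $1-\delta\ge\frac12$.

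These conditions are open. So for every rational $A$ near $\lambda I$, the matrix $D_qM(A)$ is an invertible, nondiagonal member of $\mathcal Q_{L,\delta}$. The exact match ordering and (c), with $B=I$, show that $A$ is a descent.

Every rational number in $(0,1)$ is a product of rational numbers in $[\lambda_0,1)$. By (a), $\lambda I$ is a descent for all rational $\lambda\in(0,1)$.

**Step 2: bounded transformations cost a bounded contraction.** Let $\mathcal G$ be the connected group of real $p\times p$ matrices with positive determinant. Let $\mathcal K$ be a compact neighborhood of $SO(p)$ in $\mathcal G$. We claim that there is a rational $c>0$ such that $cR$ is a descent for every rational $R\in\mathcal K$.

By Step 1, the identity has an open neighborhood $\mathcal V\subset\mathcal G$ such that all rational points of $\lambda_0\mathcal V$ are descents. The sets $\mathcal V^j$ of $j$-fold products are open and increasing. They cover $\mathcal G$, because a connected group is generated by the symmetric neighborhood $\mathcal V\cap\mathcal V^{-1}$. By compactness, $\mathcal K\subset\mathcal V^j$ for some $j$.

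Write a rational $R\in\mathcal K$ as $R_1\cdots R_j$ with all $R_i\in\mathcal V$. Replace $R_1,\dots,R_{j-1}$ by nearby rational matrices, and redefine $R_j=(R_1\cdots R_{j-1})^{-1}R$. All factors are now rational, and they remain in $\mathcal V$ if the perturbation is small. By (a), $\lambda_0^jR$ is a descent. This proves the claim with $c=\lambda_0^j$.

**Step 3: an expanding descent gives a cycle.** Suppose $A$ is a descent with $|\det A|>1$. Replacing $A$ by $A^2$, we may assume $\det A>1$. Choose $k\ge1$ such that
$$\mu=c^{2p+1}(\det A)^{2k}>1 .$$
Take a singular value decomposition $A^k=U\Sigma V^\top$ with $U,V\in SO(p)$.

Let $C\in SO(p)$ be the matrix of a cyclic permutation of all $p$ coordinates, with one sign changed if necessary. Then $C^p=\pm I$. Conjugation by $C$ cyclically shifts the diagonal of $\Sigma$, so
$$(\Sigma C)^p=\Big(\prod_{i=0}^{p-1}C^i\Sigma C^{-i}\Big)C^p=\pm(\det A)^kI.$$
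Hence $R_*=VCU^\top\in SO(p)$ satisfies $(A^kR_*)^{2p}=(\det A)^{2k}I$.

For a rational $R$ close enough to $R_*$, both $R$ and the rational matrix
$$R'=(\det A)^{2k}(A^kR)^{-2p}$$
lie in $\mathcal K$, since $R'$ is close to $I$. By Steps 1 and 2 and fact (a),
$$(A^k\cdot cR)^{2p}\cdot cR'\cdot\mu^{-1}I=I$$
is a descent. This contradicts (b). $\square$

### B.2 Lemmas and Proofs for Theorem 3.2

The next lemma shows that doubly stochastic matrices nearly attain the upper bound in Lemma A.2.

**Lemma B.1.** *For every integer $m\ge3$ and rational $t\in(0,m/2]$, there is a rational doubly stochastic $m\times m$ matrix $B$ with all $B_{ii}\ge\frac12$, $m-\operatorname{Tr}B=t$, $\det B>0$, and*
$$1-\det B\le\frac{m-1}{m-2}\,(1-g(t)).$$

*Proof.* We use two kinds of doubly stochastic blocks.

- For $n\ge3$ and $0\le s\le n/2$, let $U_n(s)$ be the $n\times n$ matrix with diagonal entries $1-\frac sn$ and all other entries $\frac s{n(n-1)}$. Its determinant is $(1-\frac s{n-1})^{n-1}>0$.
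- For $0\le s\le\frac32$, let $T(s)=(1-\frac s3)I_3+\frac s3\Pi$, where $\Pi$ is the matrix of a 3-cycle. Its determinant is $1-s+s^2/3$.

In each block, the diagonal entries are at least $\frac12$ and the dimension minus the trace is $s$. Write $t=\frac32k+s$ as in (1), and put $n=m-3k\ge0$.

If $n\le2$, then $g(t)\le4^{-k}\le\frac1{3k+1}\le\frac1{m-1}$. The claimed upper bound is then at least $1$, so $B=U_m(t)$ works.

If $n\ge3$, let $B$ be the direct sum of $k$ copies of $T(\frac32)$ and whichever of $U_n(s)$ and $T(s)\oplus I_{n-3}$ has the larger determinant. By Bernoulli's inequality,
$$e^s\det U_n(s)\ge\Big(1-\frac{s^2}{(n-1)^2}\Big)^{n-1}\ge1-\frac{s^2}{n-1}.$$
Since $4^k(n-1)\ge(1+3k)(n-1)\ge m-1$, it follows that
$$\det B\ge g(t)-\frac{s^2e^{-s}}{4^k(n-1)}\ge g(t)-\frac{s^2e^{-s}}{m-1}.$$
We also have $e^s-s(1+s)\ge1-\frac{s^2}2+\frac{s^3}6>0$. With Lemma A.1, this gives
$$s^2e^{-s}\le\frac s{1+s}\le\frac t{1+t}\le1-g(t).$$
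Thus $1-\det B\le\frac m{m-1}(1-g(t))\le\frac{m-1}{m-2}(1-g(t))$. $\square$

*Proof of Theorem 3.2.* The score preserves the exact match ordering on $\mathcal Q_{L,\delta}$, so Proposition 3.1 applies to it.

**Part 1.** Suppose $\alpha>\kappa_L$. Rational vectors are dense among the $L$-balanced vectors, and $\kappa$ is continuous. So some rational $L$-balanced $q$ has $\kappa(q)<\alpha$.

Let $\{i,j\}$ maximize $\rho_{ij}(q)$. Let $Q$ have row sums $q$, entries $Q_{ij}=Q_{ji}=a$, and no other off-diagonal mass. Its column sums are $q$, and
$$\det M=1-\frac a{q_i}-\frac a{q_j}=1-\tfrac12\rho_{ij}(q)\operatorname{dist}(Q).$$
Define $Q'$ in the same way from a minimizing pair and a mass $a'$. Choose positive rationals $a,a'$ with
$$\kappa(q)<\frac{\operatorname{dist}(Q)}{\operatorname{dist}(Q')}<\alpha ,$$
small enough that $Q,Q'\in\mathcal Q_{L,\delta}$ and both determinants are positive. Then $Q\succ Q'$, but $0<\det Q<\det Q'$. This contradicts Proposition 3.1.

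**Part 2.** For $q$ proportional to $(1,1,L,\dots,L)$, we have $\rho_{34}/\rho_{12}=1/(L\Delta)$. Part 1 then gives $\alpha\le1/(L\Delta)$.

Now let $m=d-2\ge3$. Fix rationals $L'\in[1,L]$ and $t\in(0,m\delta)$, and take $B$ from Lemma B.1. We claim that
$$\alpha\Delta L't\le1-\det B.\tag{7}$$
Suppose not. We know that $1-\det B<1$, and Lemma A.2 gives $0\le1-\det B\le t<m\delta$. So there is a rational $a$ with
$$1-\det B<a<\min\{1,\ m\delta,\ \alpha\Delta L't\}.$$
Put $w=1/(2+mL')$ and $q=w(1,1,L',\dots,L')$. Define
$$Q=D_q\left(\begin{pmatrix}1-a/2&a/2\\a/2&1-a/2\end{pmatrix}\oplus I_m\right),\qquad Q'=D_q\,(I_2\oplus B).$$
Both matrices are diagonally dominant, and all their row and column sums equal $q$. Their error rates are $wa\le a/m<\delta$ and $wL't\le t/m<\delta$, so both lie in $\mathcal Q_{L,\delta}$. Moreover,
$$\operatorname{dist}(Q)=wa<\alpha\Delta wL't=\alpha\operatorname{dist}(Q').$$
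Thus $Q\succ Q'$. But $0<1-a<\det B$ gives $0<\det Q<\det Q'$, which contradicts Proposition 3.1. This proves (7).

Combine (7) with Lemma B.1, and let $t\to m\delta$ and $L'\to L$. Since $g$ is continuous and nonincreasing,
$$\alpha\le\frac{m-1}{m-2}\cdot\frac{1-g(m\delta)}{m\delta L\Delta}\le\frac{d-3}{d-4}\cdot\frac d{d-2}\cdot\frac{1-g(d\delta)}{d\delta L\Delta}\le\frac d{d-4}\,\alpha_0.\qquad\square$$

## C Proofs and Details in Section 4

### C.1 Proof of Theorem 4.1

We prove a version with slack, which is also needed for the estimator.

**Lemma C.1.** *Let $0\le\varepsilon<1$. Suppose $Q=D_qM$ and $Q'=D_qM'$ lie in $\mathcal Q_{L,\delta}$, and $\operatorname{dist}(Q)<(1-\varepsilon)\alpha_0\operatorname{dist}(Q')$. Then*
$$1-\det(M)^2<(1-\varepsilon^2)\big(1-\det(M')^2\big).$$

*Proof.* By the definition of $\Delta$, the hypothesis implies $h(Q)<(1-\varepsilon)\varphi(d\delta)h(Q')/L$. Put
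$$t=d-\operatorname{Tr}M,\qquad t'=d-\operatorname{Tr}M',\qquad u=\frac{h(Q')}{\max_iq_i},\qquad\gamma=g(u).$$
Since $\max_iq_i\ge1/d$, we have $0<u\le d\delta$. Since $h(Q')=\sum_iq_i(1-M'_{ii})$, we have $t'\ge u$. The same identity for $Q$, together with the monotonicity of $\varphi$, gives
$$t\le\frac{h(Q)}{\min_iq_i}\le\frac{L\,h(Q)}{\max_iq_i}<(1-\varepsilon)\varphi(d\delta)\,u\le(1-\varepsilon)\varphi(u)\,u=(1-\varepsilon)(1-\gamma).$$
Lemma A.2 now yields
$$\det M\ge1-t>\gamma+\varepsilon(1-\gamma),\qquad0\le\det M'\le g(t')\le\gamma.$$
Therefore
$$1-\det(M)^2<(1-\varepsilon)(1-\gamma)\big(1+\gamma+\varepsilon(1-\gamma)\big)\le(1-\varepsilon^2)(1-\gamma^2)\le(1-\varepsilon^2)\big(1-\det(M')^2\big).\quad\square$$

Theorem 4.1 follows from the case $\varepsilon=0$ and (3). The lower bound on $\alpha_0$ is in Lemma A.1. $\square$

### C.2 Proof of Theorem 4.3

Let $Q$ be a nonnegative matrix with positive row sums $q$ and positive column sums $r$. Define
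$$H(Q)=D_q^{-1/2}QD_r^{-1}Q^\top D_q^{-1/2},\qquad\tau(Q)=d-\operatorname{Tr}H(Q)=\sum_{i,j}\frac{Q_{ij}}{q_i}\Big(1-\frac{Q_{ij}}{r_j}\Big).$$
The matrix $H(Q)$ is positive semidefinite. It is also similar to the stochastic matrix $(D_q^{-1}Q)(D_r^{-1}Q^\top)$. Its eigenvalues therefore lie in $[0,1]$, which gives
$$1-\tau(Q)\le\det H(Q)\le e^{-\tau(Q)}.\tag{8}$$
The normalized score satisfies
$$\Gamma_{\rm norm}(PQ)=\det(P^\top P)\Big(\prod_iq_i\Big)\det H(Q).\tag{9}$$

**Part 1.** If $W$ is singular, the score drops from a positive value to zero. Otherwise $r'=W^\top r$ is positive, and
$$\frac{\Gamma_{\rm norm}(PQW)}{\Gamma_{\rm norm}(PQ)}=\det(W)^2\prod_j\frac{r_j}{r'_j}=\det H(D_rW)\le e^{-\tau(D_rW)}.$$
All terms of $\tau(D_rW)$ are nonnegative. They all vanish only if each column of $W$ has exactly one nonzero entry, and then $W$ is a permutation matrix. So the ratio is less than $1$.

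**Part 2.** Let $\theta=Ld\delta<1$. For $Q\in\mathcal Q_{L,\delta}$, put
$$c(Q)=\sum_{i\ne j}Q_{ij}\Big(\frac1{q_i}+\frac1{q_j}\Big)\le2\theta,\qquad z_j=r_j-Q_{jj},\qquad w_j=\frac{Q_{jj}}{r_j}.$$
The $(j,j)$ term of $\tau(Q)$ equals $w_j\sum_{i\ne j}Q_{ij}/q_j$. For $i\ne j$, the $(i,j)$ term lies between $w_jQ_{ij}/q_i$ and $Q_{ij}/q_i$.

Since $(Q_{jj}-z_j)(Q_{jj}+z_j)\le q_jQ_{jj}$, we have
$$w_j\ge\frac{Q_{jj}-z_j}{q_j}\ge1-\frac{h(Q)}{q_j}\ge1-\theta .$$
The middle step holds because the off-diagonal masses of row $j$ and column $j$ total at most $h(Q)$. It follows that $(1-\theta)c(Q)\le\tau(Q)\le c(Q)\le2\theta$. Using (8) and $e^{-\tau}\le1-\tau(1-\tau/2)$, we obtain
$$1-c(Q)\le\det H(Q)\le1-(1-\theta)^2c(Q).\tag{10}$$

Now suppose $\operatorname{dist}(Q)<(1-\theta)^2\kappa_L\operatorname{dist}(Q')$. Then
$$c(Q)\le\max_{i\ne j}\rho_{ij}(q)\operatorname{dist}(Q)<(1-\theta)^2\min_{i\ne j}\rho_{ij}(q)\operatorname{dist}(Q')\le(1-\theta)^2c(Q').$$
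By (9) and (10), $\Gamma_{\rm norm}(PQ)>\Gamma_{\rm norm}(PQ')$. $\square$

**The values in (5).** For $d=2$ there is only one pair, so $\kappa_L=1$. For $d=3$, sort the numbers $1/q_i$ as $v_1\le v_2\le v_3\le Lv_1$. Then
$$\kappa(q)=\frac{v_1+v_2}{v_2+v_3}\ge\frac{2v_1}{v_1+v_3}\ge\frac2{L+1},$$
with equality when $v_2=v_1$ and $v_3=Lv_1$. For $d\ge4$, balance gives $\kappa(q)\ge1/L$, with equality when $q$ is proportional to $(1,1,L,\dots,L)$.

Finally, a report whose errors all come from true label $i$ has $\det M=1-h(Q)/q_i$. Comparing small errors on a rarest label with small errors on a most frequent label shows that $\Gamma$ preserves no Hamming factor above $1/L$.

### C.3 Proof of Theorem 4.5

Let $n_i=Nq_i$ and $\nu=\min_in_i\ge N/(Ld)>2$. For $f\in[d]^d$, let $\chi(f)$ be the sign of $f$ if it is a permutation, and $0$ otherwise. Put $G=P^\top P$. For an index tuple $a$, write $x_a=(x_{a_1},\dots,x_{a_d})$.

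**The expectation.** An admissible pair consists of $2d$ distinct indices. The factors in each term of the determinant are therefore independent, and
$$\mathbb E\det\big(\mathbf 1[y_{a_i}=y_{b_j}]\big)=\det\big(G_{x_{a_i},x_{b_j}}\big)=\det(G)\,\chi(x_a)\chi(x_b).$$
This is nonzero only if each of $a$ and $b$ contains every true label exactly once. In that case, reorder each tuple by true label. Its sequence of reported labels becomes the inverse permutation, which has the same sign.

This reordering is a bijection onto the pairs $(a,b)$ such that $x_{a_i}=x_{b_i}=i$ and $a_i\ne b_i$ for all $i$, and $\hat x_a,\hat x_b$ are permutations. Hence
$$\mathbb E\,\hat S=\frac{\det(G)\prod_in_i(n_i-1)}{N^{2d}}\,\Phi(M),\qquad\Phi(M)=\mathbb E\big[\chi(f)\chi(f')\big].\tag{11}$$
Here $(f_i,f_i')$ are the reported labels of a uniformly random ordered pair of distinct records with true label $i$, drawn independently for each $i$. The prefactor in (11) is positive and does not depend on the report.

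**Comparison with the determinant.** Let $m_i$ be row $i$ of $M$, written as a column vector. The matrix $C_i=\operatorname{diag}(m_i)-m_im_i^\top$ is a covariance matrix, so it is positive semidefinite. The law of $(f_i,f_i')$ is given by the matrix
$$\frac{n_im_im_i^\top-\operatorname{diag}(m_i)}{n_i-1}=m_im_i^\top-\frac{C_i}{n_i-1}.$$

Regard $\chi$ as a vector in $(\mathbb R^d)^{\otimes d}$. For $T\subseteq[d]$, let $V_T=\chi^\top(X_1\otimes\dots\otimes X_d)\chi$, where $X_i=C_i$ for $i\in T$ and $X_i=m_im_i^\top$ otherwise. These are the Hoeffding components of the second moment of $\chi$. A tensor product of positive semidefinite matrices is positive semidefinite, so $V_T\ge0$. Expanding the tensor products gives
$$V_\emptyset=\det(M)^2,\qquad\sum_TV_T=\sum_f\chi(f)^2\prod_iM_{if_i}\le1,\qquad\Phi(M)=\sum_T\frac{(-1)^{|T|}V_T}{\prod_{i\in T}(n_i-1)}.$$
With $\eta=1/(\nu-1)$, we conclude that
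$$\big|\Phi(M)-\det(M)^2\big|\le\eta\sum_{T\ne\emptyset}V_T\le\eta\big(1-\det(M)^2\big).\tag{12}$$

**The ordering.** Let $\varepsilon=\sqrt{2Ld/N}$, so that $1-\varepsilon^2\le1-\frac2\nu=\frac{1-\eta}{1+\eta}$. Suppose $\operatorname{dist}(Q)<(1-\varepsilon)\alpha_0\operatorname{dist}(Q')$. By (12) and Lemma C.1,
$$1-\Phi(M)\le(1+\eta)\big(1-\det(M)^2\big)<(1-\eta)\big(1-\det(M')^2\big)\le1-\Phi(M').$$
By (11), the first report has the strictly larger expected score. $\square$
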